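\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[margin=2.67cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\HH}{\mathcal H}
\newcommand{\kl}{\kappa^{\mathrm{left}}}
\newcommand{\ks}{\kappa^{\mathrm{sym}}}
\newcommand{\kf}{\kappa^{\mathrm{fac}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption}

\title{The Limits of Sparse Preconditioning for Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lowe, Kim and Bondesan showed that the regularised kernel matrix of Gaussian Process Regression on $m$ i.i.d.\ inputs has condition number $\Theta(m)$, which removes the exponential speedup of several quantum algorithms. We study how much of this growth survives the best preconditioner with at most $s$ non-zero entries in each row. Throughout, the noise variance is fixed and positive, and the inputs have a density bounded above and below on a cube of fixed dimension.

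For a class of smooth stationary kernels, including the RBF and rational quadratic kernels, left and factorised preconditioners of constant sparsity leave a condition number of $m^{1-o(1)}$. Symmetric preconditioners obey a square-root law instead: for every sufficiently large constant $s$, the optimum is $m^{1/2+o(1)}$. For Mat\'ern kernels we use expander graphs to construct a symmetric preconditioner of constant sparsity that gives a bounded condition number. For the RBF kernel, the sparsity at which symmetric or factorised preconditioners reach $m^{o(1)}$ is $\Theta(\log m/\log\log m)$ in every fixed dimension.
\end{abstract}

\section{Introduction}

The running time of the standard quantum linear system solvers grows at least linearly with the condition number \cite{hhl,costa}. Lowe, Kim and Bondesan \cite{lkb} used this to assess quantum algorithms for Gaussian Process Regression (GPR), such as that of \cite{zhao}. For i.i.d.\ inputs and any non-trivial kernel with bounded diagonal, they proved that the regularised kernel matrix has condition number $\Theta(m)$, where $m$ is the number of data points.

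The usual remedy for a large condition number is preconditioning. It is noted in \cite{lkb} that two existing quantum preconditioning routines are expensive on kernel matrices, and classically computed preconditioners are suggested as an alternative. This leaves open whether the linear law itself survives preconditioning.

We consider this question for sparse preconditioners, the class proposed for quantum solvers by Clader, Jacobs and Sprouse \cite{cjs}. The class also contains the Vecchia and nearest neighbour approximations of spatial statistics \cite{vecchia,datta}. We allow any sparsity pattern and unlimited time to choose the entries. Although the law of \cite{lkb} is the same for all kernels, we find that after preconditioning the exponent can be $0$, $1/2$ or $1$.

\subsection{Overview of Preconditioning for GPR}

Given a positive semi-definite kernel $k$ and inputs $X_1,\dots,X_m$, let $K=[k(X_i,X_j)]_{i,j}$. The predictive mean and variance of GPR \cite{rw} are found by solving linear systems in
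$$A=K+\sigma^2I,$$
where $\sigma^2$ is the noise variance. As in \cite{lkb}, a matrix is $s$-sparse if each row has at most $s$ non-zero entries. For a symmetric positive definite matrix $M$, put $\kappa(M,A)=\lambda_{\max}(MA)/\lambda_{\min}(MA)$. We consider three standard forms of preconditioning.
\begin{itemize}
\item \emph{Left.} $\kl_s$ is the infimum of $\norm{PA}\,\norm{(PA)^{-1}}$ over invertible $s$-sparse $P$. This is the form used in \cite{cjs}.
\item \emph{Factorised.} $\kf_s$ is the infimum of $\kappa(B^TB,A)$ over $s$-sparse $B$ with $m$ independent columns and any number of rows. This covers factorised sparse approximate inverses \cite{ky}. It also covers every Vecchia approximation of the noisy outputs with conditioning sets of size less than $s$.
\item \emph{Symmetric.} $\ks_s$ is the infimum of $\kappa(M,A)$ over $s$-sparse positive definite $M$. This governs the usual iteration bound for preconditioned conjugate gradients.
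\end{itemize}
The identity matrix shows that all three are $O(m)$ for a bounded kernel.

A sparse matrix can precondition a dense one surprisingly well. For the constant kernel, $A=\mathbf 1\mathbf 1^T+\sigma^2I$. If $L$ is the Laplacian of an expander graph of bounded degree, then $\kappa(L+I/m,A)=O(1)$. This is the familiar fact that expanders approximate the complete graph \cite{bss}, and our results describe how far it extends.

\subsection{Previous Results on Preconditioning Kernel Matrices}

The closest result known to us is due to Stein, Chen and Anitescu \cite{sca}. They obtain bounded condition numbers from sparse difference filters. Their setting has no noise, particular orders of smoothness, and inputs on a line or a regular grid. For Green's functions of elliptic operators, Sch\"afer, Katzfuss and Owhadi \cite{sko} approximate the inverse Cholesky factor of $K$ to accuracy $\epsilon$ with $O(m\log^d(m/\epsilon))$ entries. They handle noise by a second factorisation and triangular solves, rather than by a sparse approximation of $A^{-1}$.

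Noise is known to degrade Vecchia approximations \cite{kg}, and conditioning on some distant points has been observed to help \cite{scw}. Low-rank preconditioners have strong guarantees for smooth kernels \cite{wenger,ftu}, but they are dense. We are not aware of earlier lower bounds for these kernel matrices that hold for every sparsity pattern.

We borrow several tools. Our lower bounds use a form of Tur\'an's inequality for exponential sums \cite{turan}. Our constructions use local checks on an expander as in \cite{ss}, the line test for polynomials \cite{rs}, and multilevel descriptions of Sobolev norms \cite{oswald}. The square-root construction uses a penalty term in the manner of the projection lemma of \cite{kkr}.

\section{Results}
\subsection{Main Theorems}

The following assumption is in force throughout.

\begin{assumption}
The dimension $d$, the kernel $k$ and the noise level $\sigma>0$ are fixed. The inputs are independent samples from a distribution $\mu$ on $\chi=[0,1]^d$ whose density lies between two positive constants.
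\end{assumption}

All bounds hold with probability 1 for all sufficiently large $m$. We call $k$ \emph{smooth} if it is the restriction of an infinitely differentiable positive semi-definite kernel on $\mathbb R^d$.

\begin{theorem}\label{thm:lower}
Let $k(x,x')=\int e^{i\xi\cdot(x-x')}\hat k(\xi)\,d\xi$ be smooth, where $\hat k\geq0$ is bounded below by a positive constant near the origin. Then for every fixed $s$,
$$\kl_s\geq m^{1-o(1)},\qquad \kf_s\geq m^{1-o(1)},\qquad \ks_s\geq m^{1/2-o(1)}.$$
\end{theorem}

The RBF and rational quadratic kernels satisfy these hypotheses. For them, the exponent found in \cite{lkb} survives every left or factorised preconditioner of constant sparsity. The weaker bound in the symmetric case is sharp.

\begin{theorem}\label{thm:sqrt}
There is a constant $s_0$, depending only on $d$ and $\mu$, such that every smooth kernel satisfies $\ks_{s_0}\leq m^{1/2+o(1)}$. Hence, for the kernels of Theorem \ref{thm:lower} and every fixed $s\geq s_0$,
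$$\ks_s=m^{1/2+o(1)}.$$
\end{theorem}

Next we consider finite smoothness. Let $\HH$ be the reproducing kernel Hilbert space of $k$ on $\chi$. Let $H^\tau$ be the Sobolev space on $\chi$, defined by restriction from $\mathbb R^d$. For the Mat\'ern kernel with any parameter $\nu>0$, we have $\HH=H^{\nu+d/2}$ with equivalent norms \cite{wendland}.

\begin{theorem}\label{thm:matern}
Suppose $\HH=H^\tau$ with equivalent norms, for some real $\tau>d/2$.
\begin{enumerate}
\item[(i)] There is a constant $s$ for which $\ks_s=O(1)$ and $\kf_s=O(1)$.
\item[(ii)] There is a constant $c>0$ with the following property. If $M$ is positive definite and $s$-sparse, and $M_{ij}=0$ whenever $|X_i-X_j|>\rho$, then
$$\kappa(M,A)\geq c\min\{m,\ m^{-1/\tau}/(s\rho^2)\}.$$
\end{enumerate}
\end{theorem}

A pattern joining each input to a fixed number of nearest neighbours has $\rho\leq m^{-1/d+o(1)}$. At constant sparsity, part (ii) then gives a condition number of at least $m^{\min\{1,\,2/d-1/\tau\}-o(1)}$. Entries joining more distant inputs are therefore essential in part (i).

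For the RBF kernel we can locate, up to a constant factor, the sparsity at which polynomial growth disappears.

\begin{theorem}\label{thm:rbf}
Let $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$.
\begin{enumerate}
\item[(i)] If $\alpha\in(0,1)$ is fixed and $s\leq\alpha\log m/\log\log m$, then
$$\kf_s\geq m^{1-\alpha-o(1)},\qquad \ks_s\geq m^{(1-\alpha)/2-o(1)}.$$
\item[(ii)] For some $s=O(\log m/\log\log m)$, both $\kf_s$ and $\ks_s$ are $m^{o(1)}$.
\end{enumerate}
\end{theorem}

The dimension affects only the constant in this threshold. In contrast, the space of polynomials that we use to approximate $K$ has dimension of order $(\log m/\log\log m)^d$.

Finally, the hypotheses of \cite{lkb} alone do not guarantee any improvement in the exponent, even with polylogarithmic sparsity.

\begin{theorem}\label{thm:rough}
Let $\mu$ be uniform on $[0,1]$. There is a bounded, measurable, positive semi-definite kernel and a constant $c>0$ such that, for all $1\leq s\leq m$,
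$$\min\{\kf_s,\ks_s\}\geq \frac{c\,m}{s^5\log^2m}.$$
\end{theorem}

\section{Discussion}

Table \ref{table} summarises the results for constant sparsity. The middle row separates symmetric from factorised preconditioners by a factor of $m^{1/2-o(1)}$. Guaranteeing positive definiteness through a sparse factor, as Vecchia approximations do, can therefore have a polynomial cost.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Kernel}&\textbf{None} \cite{lkb}&\textbf{Factorised}&\textbf{Symmetric}\\\hline
Mat\'ern&$\Theta(m)$&$\Theta(1)$&$\Theta(1)$\\\hline
RBF, rational quadratic&$\Theta(m)$&$m^{1+o(1)}$&$m^{1/2+o(1)}$\\\hline
Kernel of Theorem \ref{thm:rough}&$\Theta(m)$&$m^{1+o(1)}$&$m^{1+o(1)}$\\\hline
\end{tabular}
\caption{Optimal condition numbers for each type of preconditioner, at sufficiently large constant sparsity.}
\label{table}
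\end{table}

For quantum solvers, Theorem \ref{thm:lower} gives an obstruction that does not depend on the cost of finding the preconditioner. For the RBF and rational quadratic kernels, even the best left preconditioner of constant sparsity leaves an almost linear condition number. In the other direction, Theorems \ref{thm:matern} and \ref{thm:rbf} show that, for Mat\'ern and RBF kernels, a condition number argument cannot rule out symmetric or factorised preconditioners of logarithmic sparsity.

We do not claim a quantum speedup. Our constructions read all the inputs, and the preconditioned matrix is still dense. The construction for Theorem \ref{thm:sqrt} uses $KA^{-1}$, so its role is to show that the lower bound is sharp. The Mat\'ern construction is simpler to compute, since it needs only the input locations, expander graphs and least squares problems of bounded size.

Our lower bounds concern the maximum number of entries in a row, and do not cover matrices with a few dense rows. We leave open the constant in the RBF threshold, left preconditioning for Mat\'ern kernels, and inputs with unbounded support.

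\section{Methods}
\subsection{Statement and Proof of Lemmas}

The letters $c,C$ denote positive constants that may depend on any fixed parameter, but not on $m$. We write $\asymp$ for equality up to such constants. A function is identified with its vector of values at the inputs. Thus $\norm f$ is the Euclidean norm of this vector, and $\norm f_G$ is the norm of its restriction to a set $G$. A symmetric matrix is identified with the quadratic form $M(y)=y^TMy$.

A form has \emph{width} at most $s$ if it is a sum of positive semi-definite forms supported on index sets $G_1,G_2,\dots$ with $\sum_{t:\,i\in G_t}|G_t|\leq s$ for every $i$. Such a form is $s$-sparse. Stacking square roots of its terms also writes it as $B^TB$ with $B$ $s$-sparse. It therefore gives upper bounds on both $\ks_s$ and $\kf_s$.

When $1/h$ is an integer, the \emph{cells} of side $h$ are the $h^{-d}$ equal cubes that partition $\chi$.

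\begin{lemma}\label{lem:data}
Fix $\delta>0$. With probability 1, for all large $m$, every cell of side $h\geq m^{-(1-\delta)/d}$ contains between $cmh^d$ and $Cmh^d$ inputs, where $c,C$ depend only on $\mu$.
\end{lemma}
\begin{proof}
Each count is binomial with mean $\asymp mh^d\geq m^\delta$. By the Chernoff bound, it is within a factor 2 of its mean except with probability $2\exp(-cm^\delta)$. There are polynomially many such cells, so the Borel--Cantelli lemma applies.
\end{proof}

We work from now on in the event that this holds for every rational $\delta>0$.

\begin{lemma}\label{lem:crit}
Let $M$ be a positive semi-definite form. Suppose that
\begin{enumerate}
\item[(a)] $M(y)\leq\beta\norm y^2$ for all $y\in\mathbb R^m$;
\item[(b)] $M(f)\leq\beta\norm f_\HH^2$ for all $f\in\HH$.
\end{enumerate}
Then $M\preceq C\beta A^{-1}$. Moreover $\kappa(M,A)\leq C\beta^2$ if, in addition,
\begin{enumerate}
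\item[(c)] for each $y$ there is $f\in\HH$ with $\norm{y-f}^2+\norm f_\HH^2\leq\beta M(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The optimal value of kernel ridge regression is
$$y^TA^{-1}y=\min_{f\in\HH}\{\sigma^{-2}\norm{y-f}^2+\norm f_\HH^2\}.$$
The first claim follows from $M(y)\leq2M(y-f)+2M(f)$. Condition (c) gives $A^{-1}\preceq C\beta M$.
\end{proof}

The next lemma measures the distance to a subspace by sparse checks. We use the fact that on any number of vertices there is a graph whose degrees are bounded above, and whose Laplacian spectral gap is bounded below, by absolute constants \cite{alon}.

\begin{lemma}\label{lem:exp}
Let a finite set be partitioned into groups $G_1,\dots,G_R$ of size at most $g$. Let $V$ be a space of functions on this set with $\norm p_{G_a}^2\leq\Gamma\norm p_{G_b}^2$ for all $p\in V$ and all $a,b$, where $\Gamma\geq1$. Then there is a form $L$ of width $O(g)$ with
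$$c\,\Gamma^{-2}\dist(y,V)^2\leq L(y)\leq C\dist(y,V)^2.$$
The constants are absolute.
\end{lemma}
\begin{proof}
Place such a graph, with edge set $E$, on the groups. Let $p_a,p_{ab}\in V$ be the least squares fits to $y$ on $G_a$ and on $G_a\cup G_b$. Let $e_a,e_{ab}$ be their residual sums of squares, and put
$$L(y)=\sum_ae_a+\sum_{ab\in E}e_{ab}.$$
The width and the upper bound follow from the bound on the degrees.

For the lower bound, put $|p|^2=\norm p^2/R$, which is within a factor $\Gamma$ of each $\norm p_{G_a}^2$. Pythagoras' theorem gives $\norm{p_a-p_{ab}}_{G_a}\leq\norm{y-p_{ab}}_{G_a}$, so $|p_a-p_b|^2\leq2\Gamma e_{ab}$. Let $\bar p$ be the average of the $p_a$. The spectral gap gives $\sum_a|p_a-\bar p|^2\leq C\sum_{ab\in E}|p_a-p_b|^2$. Therefore
\[\norm{y-\bar p}^2\leq\sum_ae_a+\Gamma\sum_a|p_a-\bar p|^2\leq C\Gamma^2L(y).\qedhere\]
\end{proof}

We mostly apply this to $\mathcal P_r$, the polynomials of total degree less than a fixed $r$. On a unit cube, the gradient of such a polynomial is bounded by a constant times its supremum. Hence there is an integer $q=q(r,d)$ with the following property. If a cube $Q$ is cut into $q^d$ equal subcubes and $G\subset Q$ meets all of them, then
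\begin{equation}\label{eq:norming}
\sup_Q|p|\leq2\max_G|p|\qquad(p\in\mathcal P_r).
\end{equation}
Call a set of inputs in $Q$ \emph{$R$-balanced} if each subcube contains between $R$ and $CR$ of them. Such a set splits into $R$ groups of bounded size, each meeting every subcube. Lemma \ref{lem:exp} then applies with $\Gamma=O(1)$. So on a balanced set, the squared distance to $\mathcal P_r$ is equivalent to a form of constant width.

Put $W=KA^{-1}=I-\sigma^2A^{-1}$, so that $0\preceq W\preceq I$.

\begin{lemma}\label{lem:resolve}
Let $\Pi$ be an orthogonal projection of rank $N\geq1$ with $\norm{(I-\Pi)f}^2\leq C\norm f_\HH^2/m$ for all $f\in\HH$. Then
$$I-\Pi\preceq CA^{-1},\qquad W\preceq\Pi+(C/m)I,\qquad\tr W\leq CN.$$
If $k$ is smooth, then for each fixed $\eta\in(0,1/2d)$ there is such a projection with $N\leq Cm^{\eta d}$. In that case also $\max_{i,j}|W_{ij}|\leq m^{-1+o(1)}$.
\end{lemma}
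\begin{proof}
Write $K=\Phi\Phi^*$, where $\Phi:\HH\to\mathbb R^m$ is evaluation at the inputs. By hypothesis $\norm{(I-\Pi)\Phi}^2\leq C/m$, so
$$A\preceq(2\norm K+\sigma^2)\Pi+(2C/m+\sigma^2)(I-\Pi).$$
Inverting gives $\sigma^2A^{-1}\succeq(1-C'/m)(I-\Pi)$, which proves the three inequalities.

For smooth $k$, the derivatives of $f\in\HH$ of any fixed order are bounded on $\chi$ by $C\norm f_\HH$ \cite{wendland}. Let $\Pi$ project onto the functions that lie in $\mathcal P_r$ on each cell of side $h$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\norm{(I-\Pi)f}^2\leq Cmh^{2r}\norm f_\HH^2.
\end{equation}
Take $1/h=\lceil m^\eta\rceil$ and $r=\lceil1/\eta\rceil$. By Lemma \ref{lem:data} and \eqref{eq:norming}, $\Pi_{ii}\leq C/(mh^d)$. Hence $W_{ii}\leq Cm^{\eta d-1}$. The last claim follows because $W\succeq0$ and $\eta$ is arbitrary.
\end{proof}

For the lower bounds we test the preconditioner on plane waves. For $u\in\mathbb R^m$ put $\hat u(\xi)=\sum_ju_je^{i\xi\cdot X_j}$. Let $S_\Lambda(u)$ be the average of $|\hat u|^2$ over $[-\Lambda,\Lambda]^d$. With $\operatorname{sinc}t=\sin t/t$, the matrix $S_\Lambda$ has entries
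$$(S_\Lambda)_{ij}=\prod_{l=1}^d\operatorname{sinc}\big(\Lambda(X_{il}-X_{jl})\big).$$
In particular $\tr S_\Lambda=m$. The following inequality is of Tur\'an's type.

\begin{lemma}\label{lem:turan}
If $u$ has at most $s$ non-zero entries, $b>0$ and $t\geq1$ is an integer, then
$$S_{tb}(u)\leq s^{d+1}(2et)^{2s}S_b(u).$$
\end{lemma}
\begin{proof}
Interpolate $z^{ts-1}$ at any $s$ points of the unit circle, with repetitions allowed. The divided difference of order $i$ is a sum of $\binom{ts-1}{i}$ monomials in these points. By Newton's formula, the coefficients of the interpolant have absolute sum at most $\sum_{i<s}\binom{ts-1}{i}2^i\leq(2et)^s$. Multiply by $z$, and take the points $e^{i\xi\cdot X_j}$ with $j$ in the support of $u$. This gives
$$|\hat u(ts\xi)|\leq(2et)^s\max_{1\leq j\leq s}|\hat u(j\xi)|.$$
Now square, average over $\xi\in[-b/s,b/s]^d$, and use $S_{jb/s}\preceq s^dS_b$.
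\end{proof}

\begin{lemma}\label{lem:trace}
Fix $\delta>0$. Let $\Pi$ be an orthogonal projection of rank $N\geq1$ with $I-\Pi\preceq CA^{-1}$. Suppose $C_1N^{1/d}\leq\Lambda\leq m^{(1-\delta)/d}$, where $C_1$ is a sufficiently large constant. Then
\begin{equation}\label{eq:trace}
\tr(A^{-1}S_\Lambda)\geq cm.
\end{equation}
If also $S_\Lambda(u)\leq\gamma K(u)$ whenever $u$ has at most $s$ non-zero entries, then
$$\kf_s\geq\frac{cm}{\gamma\tr W},\qquad(\ks_s)^2\geq\frac{cm}{\gamma\tr W}.$$
\end{lemma}
\begin{proof}
Sum the squared entries of $S_\Lambda$ over cells of side $1/\lfloor\Lambda\rfloor$. Lemma \ref{lem:data} and $\operatorname{sinc}^2t\leq\min(1,t^{-2})$ give $\norm{S_\Lambda}_F^2\leq Cm^2\Lambda^{-d}$. Hence $\tr(\Pi S_\Lambda)\leq\sqrt N\norm{S_\Lambda}_F\leq m/2$, which proves \eqref{eq:trace}.

Let $\kappa=\kappa(M,A)$, and scale $M$ so that
\begin{equation}\label{eq:scale}
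\kappa^{-1}A^{-1}\preceq M\preceq A^{-1}.
\end{equation}
Then $\tr(MS_\Lambda)\geq cm/\kappa$ and $\tr(MK)\leq\tr W$. If $M=B^TB$ with $B$ $s$-sparse, summing the hypothesis over the rows of $B$ gives $\tr(MS_\Lambda)\leq\gamma\tr(MK)$. This proves the first bound.

If $M$ is itself $s$-sparse, sum over its rows instead. The Cauchy--Schwarz inequality and $M^2\preceq\sigma^{-2}M$ give
\[\frac{(\tr MS_\Lambda)^2}{m}\leq\tr(MS_\Lambda M)\leq\gamma\tr(MKM)\leq\gamma\sigma^{-2}\tr W.\qedhere\]
\end{proof}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $b>0$ with $\hat k\geq c$ on $[-b,b]^d$, so that $S_b\preceq CK$. Fix $\eta\in(0,1/2d)$ and take $\Pi$ from Lemma \ref{lem:resolve}. Then $\tr W\leq Cm^{\eta d}$. Lemma \ref{lem:trace} applies with $\Lambda=tb$ for an integer $t\asymp m^\eta$, and Lemma \ref{lem:turan} allows $\gamma=Cm^{2\eta s}$. Since $\eta$ is arbitrary, the bounds on $\kf_s$ and $\ks_s$ follow.

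For left preconditioners we first show that
\begin{equation}\label{eq:left}
mK(u)\leq C\norm{Ku}^2
\end{equation}
whenever $u$ has at most $s$ non-zero entries. By Lemma \ref{lem:turan}, the integral of $|\hat u|^2$ over $[-tb,tb]^d$ is at most $Ct^{2s+d}K(u)$ for every integer $t\geq1$. Put $l=s+d$. Summing over dyadic $t$ gives
$$\int|\hat u(\xi)|^2(1+|\xi|^2)^{-l}\,d\xi\leq CK(u).$$
By Fourier inversion, $|u^TF|\leq CK(u)^{1/2}\norm F_{H^l}$ for all $F\in H^l$. Take $F=\sum_ju_jk(\cdot,X_j)$. Since $u^TF=K(u)=\norm F_\HH^2$, we obtain $\norm F_\HH\leq C\norm F_{H^l}$.

Smoothness gives $\norm F_{H^{l+1}}\leq C\norm F_\HH$. Ehrling's inequality $\norm F_{H^l}\leq\epsilon\norm F_{H^{l+1}}+C_\epsilon\norm F_{L_2}$, with $\epsilon$ small, then gives $\norm F_\HH\leq C\norm F_{L_2}$. The function $F$ has Lipschitz constant at most $C\norm F_\HH$, and its vector of values is $Ku$. Applying Lemma \ref{lem:data} to cells of side $h$ gives
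$$\norm F_{L_2}^2\leq C\norm{Ku}^2/m+Ch^2\norm F_\HH^2.$$
A small constant $h$ proves \eqref{eq:left}.

Now let $P$ be $s$-sparse, with $\norm{PA}=1$ and $\norm{(PA)^{-1}}=\kappa$. Then $\kappa^{-2}A^{-2}\preceq P^TP\preceq A^{-2}$. By \eqref{eq:trace} and the Cauchy--Schwarz inequality, $\tr(A^{-2}S_\Lambda)\geq cm$. Summing over the rows of $P$ gives
$$\frac{cm}{\kappa^2}\leq\tr(PS_\Lambda P^T)\leq\gamma\tr(PKP^T)\leq\frac{C\gamma}{m}\norm{PK}_F^2\leq\frac{C\gamma}{m}\tr W^2.$$
As $\tr W^2\leq\tr W$, we conclude that $\kappa\geq cm^{1-\eta(s+d/2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
Take $r=d+1$ and $1/h=\lceil m^{1/2r}\rceil$, and let $J=h^{-d}$ be the number of cells. Let $V$ be the space of functions lying in $\mathcal P_r$ on each cell, and let $\Pi$ project onto $V$. The inputs in every cell are $R$-balanced for a common $R\asymp m/J$. Split each cell into $R$ groups accordingly.

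Apply Lemma \ref{lem:exp} in each cell and rescale. This gives a form $L$, with width depending only on $d$ and $\mu$, such that
\begin{equation}\label{eq:L}
I-\Pi\preceq L\preceq C(I-\Pi)\preceq C'A^{-1}.
\end{equation}
The last inequality follows from \eqref{eq:taylor} and Lemma \ref{lem:crit}.

\emph{A sparse form that agrees with $A^{-1}$ on $V$.} Let $\beta=\max(1,m\max_{ij}|W_{ij}|)$, which is $m^{o(1)}$ by Lemma \ref{lem:resolve}. The block $W_{QQ'}$ belonging to cells $Q,Q'$ has norm at most $C\beta/J$. For a group $G$ in $Q$, let $F_Gy$ be the least squares fit from $\mathcal P_r$ to $y$ on $G$, evaluated at all inputs in $Q$. By \eqref{eq:norming}, $\norm{F_G}^2\leq Cm/J$. If $v\in V$, then $F_Gv$ is the restriction of $v$ to $Q$.

Since $J^2=o(m)$, the integer $g=\lfloor R/2J\rfloor$ satisfies $g\asymp m/J^2$. For each ordered pair of cells $(Q,Q')$, choose $g$ pairs $(G,G')$ of groups with $G\subset Q$ and $G'\subset Q'$. Each cell supplies $2Jg\leq R$ groups, so we can avoid using any group twice. Define
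$$\widetilde W(y)=\sum_{(Q,Q')}\frac1g\sum_{(G,G')}(F_Gy)^TW_{QQ'}(F_{G'}y).$$
Then $\widetilde W(v)=W(v)$ for all $v\in V$. The terms have disjoint supports of bounded size, and each has norm at most $C(m/J)(\beta/J)/g\leq C\beta$. Consequently $Y=\sigma^{-2}(I-\widetilde W)$ has constant sparsity, and $Y(v)=A^{-1}(v)$ on $V$. Moreover $b=\max(1,\norm Y)$ is $m^{o(1)}$.

\emph{The preconditioner.} The form $Y$ need not be positive. We give it a small weight, so that $L$ controls its errors. Put
$$M=L+tY+\frac4mI,\qquad t=\frac1{b\sqrt m}.$$
Write $y=v+w$ with $v=\Pi y$. For $m\geq16$,
$$|tY(y)-tA^{-1}(v)|\leq\frac{2\norm v\norm w+\norm w^2}{\sqrt m}\leq\frac4m\norm v^2+\frac12\norm w^2.$$
Together with \eqref{eq:L}, this gives
$$\tfrac12\norm w^2+tA^{-1}(v)\leq M(y)\leq C\norm w^2+tA^{-1}(v)+\tfrac8m\norm y^2.$$
The left side is at least $ctA^{-1}(y)$, because $A^{-1}(y)\leq2A^{-1}(v)+2\sigma^{-2}\norm w^2$. The same inequality holds with $y$ and $v$ exchanged. Using it with \eqref{eq:L} and $\norm A\leq Cm$, we bound the right side by $CA^{-1}(y)$. Thus $M$ is positive definite and $\kappa(M,A)\leq C/t=m^{1/2+o(1)}$.
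\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matern}]
Put $\nu=\tau-d/2$, fix an integer $r>\tau$, and let $q=q(r,d)$. We test for polynomial behaviour at every scale. Different scales use different inputs, which keeps the width constant.

Let $J$ be the largest integer with $2^{2\tau J}\leq c_0m$, for a small constant $c_0$. Choose disjoint sets of inputs $U_1,\dots,U_J$ such that $U_j$ has exactly $n_j=\lceil2^{2\nu j}\rceil$ points in each cell of side $2^{-j}/q$. They can be chosen in order. Indeed, such a cell contains at least $cm2^{-jd}$ inputs, and for small $c_0$ this exceeds $\sum_{i\leq j}n_i\leq C2^{2\nu j}$. Put $T_j=U_j\cup U_{j+1}$ for $j<J$, and let $T_J$ consist of all inputs.

A \emph{window} of level $j$ is a cube in $\chi$ of side $2^{1-j}$ with corners in $2^{-j}\mathbb Z^d$. For such a window $Q$, let $p_Q\in\mathcal P_r$ be the least squares fit to $y$ on $T_j\cap Q$, with residual sum of squares $e_Q$. Let $E_j(y)$ be the sum of $e_Q$ over the windows of level $j$, and put
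$$M_0(y)=\frac{\norm y^2}{m}+\sum_{j=1}^JE_j(y).$$
Each set $T_j\cap Q$ is $n_j$-balanced, and each input belongs to at most $3\cdot2^d$ of these sets. By Lemma \ref{lem:exp}, $M_0$ is equivalent to a form of constant width. It therefore suffices to check Lemma \ref{lem:crit} for $M_0$ with $\beta=O(1)$. The bounded overlap already proves (a).

\emph{Condition (b).} Extend $f$ to $\mathbb R^d$ and split its Fourier transform into dyadic shells. This gives $f=\sum_{i\geq0}f^{(i)}$, where $f^{(i)}$ has frequencies of size at most $2^i$. The numbers $a_i=2^{i\tau}\norm{f^{(i)}}_{L_2}$ satisfy $\sum_ia_i^2\leq C\norm f_{H^\tau}^2$.

If $F$ has frequencies of size at most $2^i$, the Sobolev inequality on cubes of side $2^{-\max(i,j)}$ gives
$$\sum_{Q\text{ of level }j}\sup_Q|F|^2\leq C2^{d\max(i,j)}\norm F_{L_2}^2.$$
Each set $T_j\cap Q$ has $O(2^{2\nu j})$ points. For $i\geq j$, approximate $f^{(i)}$ by zero on each window. For $i<j$, use its Taylor polynomial, and apply the last inequality to the derivatives of order $r$. We obtain
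$$E_j(f)^{1/2}\leq C\sum_{i\geq j}2^{-\nu(i-j)}a_i+C\sum_{i<j}2^{-(r-\tau)(j-i)}a_i.$$
Young's convolution inequality gives $\sum_jE_j(f)\leq C\norm f_{H^\tau}^2$. Also $\norm f^2/m\leq\sup_\chi|f|^2\leq C\norm f_{H^\tau}^2$.

\emph{Condition (c).} At level $j$, take a smooth partition of unity $\{\psi_Q\}$ on $\chi$. We require that $\psi_Q$ vanish on $\chi\setminus Q$ and that its derivatives of order $i\leq r$ be $O(2^{ij})$. Put $f_j=\sum_Q\psi_Qp_Q$ and $f=f_J$. Since $T_J$ contains every input, $\norm{y-f}^2\leq CE_J(y)$.

The increments are
$$g_j=f_{j+1}-f_j=\sum_{Q,Q'}\psi_Q\psi_{Q'}(p_{Q'}-p_Q),$$
where $Q$ has level $j$ and $Q'$ has level $j+1$. If their interiors meet, they share a cell of side $2^{-j-1}$. Both fits use the points of $U_{j+1}$ in this cell. By \eqref{eq:norming} and equivalence of norms on $\mathcal P_r$,
$$2^{2\nu j}\sup_Q|p_Q-p_{Q'}|^2\leq C(e_Q+e_{Q'}).$$
The same bound holds for derivatives of order $i$ multiplied by $2^{-ij}$. Integrating, we find
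\begin{equation}\label{eq:incr}
2^{2\tau j}\big(\norm{g_j}_{L_2}^2+2^{-2rj}\norm{g_j}_{H^r}^2\big)\leq C\big(E_j(y)+E_{j+1}(y)\big).
\end{equation}
Extend the $g_j$ to $\mathbb R^d$ by a single operator that is bounded on both $L_2$ and $H^r$ \cite{stein}. Put $w_j(\xi)=2^{2\tau j}(1+2^{-2rj}(1+|\xi|^2)^r)$. Since $0<\tau<r$, we have $\sum_jw_j(\xi)^{-1}\leq C(1+|\xi|^2)^{-\tau}$. The Cauchy--Schwarz inequality at each frequency, followed by \eqref{eq:incr}, gives $\norm{f-f_1}_{H^\tau}^2\leq CM_0(y)$.

There is only one window of level 1, so $f_1\in\mathcal P_r$. Hence
$$\norm{f_1}_{H^\tau}^2\leq\frac Cm\norm{f_1}^2\leq\frac Cm\big(\norm y^2+\norm{y-f}^2\big)+C\sup_\chi|f-f_1|^2\leq CM_0(y).$$
This proves (c), and with it part (i).

For part (ii), let $\Pi$ project onto the functions lying in $\mathcal P_r$ on each cell of side $2^{-J}$. Then $I-\Pi\preceq E_J\preceq CA^{-1}$, so \eqref{eq:trace} holds with $\Lambda\asymp2^J\asymp m^{1/2\tau}$. Scale $M$ as in \eqref{eq:scale}. Then $|M_{ij}|\leq\sigma^{-2}$ and $M(\mathbf 1)\leq\norm 1_\HH^2$. Wherever $M_{ij}\neq0$, we have $|(S_\Lambda)_{ij}-1|\leq C\Lambda^2\rho^2$. Therefore
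\[cm/\kappa\leq\tr(MS_\Lambda)\leq C+Csm\Lambda^2\rho^2,\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rbf}]
Write $k(x,x')=w(x)w(x')e^{x\cdot x'/\ell^2}$, where $w(x)=e^{-|x|^2/2\ell^2}$. Expanding the exponential shows that $\HH$ consists of the functions $f=w\sum_\iota f_\iota x^\iota$, with
$$\norm f_\HH^2=\sum_\iota\iota!\,\ell^{2|\iota|}f_\iota^2,$$
where $\iota$ runs over multi-indices. Let $n$ be the least integer with $\sum_{j>n}(d/\ell^2)^j/j!\leq m^{-2}$. Then $n\asymp\log m/\log\log m$, so $e^{O(n)}=m^{o(1)}$. By the Cauchy--Schwarz inequality, truncating the series at total degree $n$ changes $f$ by at most $\norm f_\HH/m$ on $\chi$.

\emph{Part (i).} Lemma \ref{lem:resolve} applies to the span of the functions $wx^\iota$ with $|\iota|\leq n$, whose dimension is at most $(n+1)^d$. Take $b=\sqrt n$. The spectral density is Gaussian, so $S_b\preceq e^{O(n)}K$. Lemma \ref{lem:trace} applies with $\Lambda=tb$ for an integer $t\asymp\sqrt n$. Lemma \ref{lem:turan} allows $\gamma=n^se^{O(n)}\leq m^{\alpha+o(1)}$, and $\tr W\leq Cn^d$. Both bounds follow.

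\emph{Part (ii).} Here $\lesssim$ and $\approx$ hide factors of $e^{O(n)}$. The function $w$ is bounded above and below on $\chi$. After a diagonal scaling, which preserves width, we may therefore assume $k(x,x')=e^{x\cdot x'/\ell^2}$ at the cost of a constant factor.

We use the following fact about polynomials of degree at most $D=O(n)$ in each variable. Take a product grid in a fixed bounded region, with $D+1$ equally spaced nodes on each axis and spacing at least $c/D$. Then the norm of the coefficients, the norm of the values on this grid, and the supremum on $\chi$ agree up to $e^{O(n)}$. This follows from Lagrange's formula, whose denominators on each axis are at least $(c/D)^Di!(D-i)!\geq e^{-O(D)}$.

\emph{Step 1: reduction to a grid.} Take $r,h,R,\Pi,L$ and the groups from the proof of Theorem \ref{thm:sqrt}. Let $Z$ be the regular grid formed by the centres of all subcubes of all cells. Thus $R|Z|\asymp m$. We will construct a form $\mathcal N$ on $\mathbb R^Z$, of width $O(n)$, such that
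\begin{enumerate}
\item[(a$'$)] $\mathcal N(v)\lesssim\norm v_Z^2$ for all $v$;
\item[(b$'$)] $R\,\mathcal N(f|_Z)\lesssim\norm f_\HH^2$ for all $f\in\HH$;
\item[(c$'$)] for each $v$ there is $f\in\HH$ with $R\norm{v-f}_Z^2+\norm f_\HH^2\lesssim R\,\mathcal N(v)$.
\end{enumerate}
To see that this suffices, define $E_ay\in\mathbb R^Z$ for $1\leq a\leq R$ as follows. In each cell, fit a polynomial from $\mathcal P_r$ to $y$ on the $a$-th group, and evaluate it at the grid points of that cell. By \eqref{eq:norming} and \eqref{eq:L},
\begin{equation}\label{eq:grid}
\sum_a\norm{E_ay}_Z^2\leq C\norm y^2,\qquad\norm y^2\leq L(y)+C\sum_a\norm{E_ay}_Z^2.
\end{equation}
Taylor's theorem gives $\max_Z|E_af-f|\leq Ch^r\norm f_\HH\leq C\norm f_\HH/\sqrt m$.

The form $M(y)=L(y)+\sum_a\mathcal N(E_ay)$ has width $O(n)$, since different $E_a$ use disjoint groups. The preceding bounds give conditions (a) and (b) of Lemma \ref{lem:crit} with $\beta=e^{O(n)}$.

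For (c), let $v$ be the average of the $E_ay$, and take $f$ from (c$'$). Convexity gives $R\,\mathcal N(v)\leq M(y)$. Since $E_a\Pi y$ does not depend on $a$,
$$\sum_a\norm{E_ay-v}_Z^2\leq\sum_a\norm{E_a(y-\Pi y)}_Z^2\leq CL(y).$$
The second inequality in \eqref{eq:grid}, applied to $y-f$, now gives
$$\norm{y-f}^2\leq C\big(L(y)+\norm f_\HH^2+R\norm{v-f}_Z^2\big)\lesssim M(y).$$
Hence $\kappa(M,A)=e^{O(n)}$. It remains to construct $\mathcal N=\mathcal N_1+\mathcal N_2$.

\emph{Step 2: testing for polynomials.} Split each axis-parallel line of $Z$ into residue classes of between $n+1$ and $2n+2$ equally spaced points. Lemma \ref{lem:exp} applies on this line to the polynomials of degree at most $n$, with $\Gamma=e^{O(n)}$. Let $\mathcal N_1$ be the sum of the resulting forms over all these lines. It has width $O(n)$.

Let $\mathcal Q$ be the space of polynomials of degree at most $n$ in each variable. The projection onto $\mathcal Q|_Z$ is a product of commuting projections $\Pi_1,\dots,\Pi_d$, one for each axis. Since $I-\prod_l\Pi_l\preceq\sum_l(I-\Pi_l)$, we have
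\begin{equation}\label{eq:N1}
\mathcal N_1(v)\approx\dist(v,\mathcal Q|_Z)^2.
\end{equation}

\emph{Step 3: weighting the degrees.} Put $D=dn$, which bounds the total degree in $\mathcal Q$. Choose an integer multiple $\rho$ of the grid spacing with $\rho D^2\in[1/8,1/4]$. For $z\in Z\cap[0,1/4]^d$, the \emph{star} at $z$ consists of the disjoint sets of collinear grid points
$$\{z+i\rho\theta:1\leq i\leq D+1\},\qquad\theta\in\{D\}\times\{0,\dots,D\}^{d-1}.$$
On each set, interpolate $v$ by a polynomial of degree at most $D$ in the parameter $i/D$. Let $c_{j,\theta,z}(v)$ be its coefficient of degree $j$, and put
$$\Phi_z(v)=\sum_\theta\sum_{j=0}^D\omega_j\,c_{j,\theta,z}(v)^2,\qquad\omega_j=\min(j!,m).$$
This form has width $D+1$ and norm $\lesssim m$.

For $p\in\mathcal Q$, let $p_{j,z}$ be the homogeneous part of degree $j$ in its Taylor expansion at $z$. Let $|p_{j,z}|$ be the Euclidean norm of its coefficients. Then $c_{j,\theta,z}(p)=p_{j,z}(\rho D\theta)$, and the interpolation fact gives $\sum_\theta c_{j,\theta,z}(p)^2\approx|p_{j,z}|^2$. The binomial theorem gives $|p_{j,z}|^2\lesssim\sum_{i\geq j}|p_{i,0}|^2$, and the same holds with $z$ and $0$ exchanged. As the weights are non-decreasing, $\Phi_z(p)\approx\sum_j\omega_j|p_{j,0}|^2$.

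A star meets at most $(D+1)^{2d}$ of its translates. We can therefore choose at least $c|Z|/(D+1)^{2d}$ disjoint stars greedily. Let $\mathcal N_2$ be the sum of $\Phi_z/m$ over these stars. It has width $D+1$, and
\begin{equation}\label{eq:N2}
\mathcal N_2(v)\lesssim\norm v_Z^2,\qquad R\,\mathcal N_2(p)\approx\sum_j\omega_j|p_{j,0}|^2\quad(p\in\mathcal Q).
\end{equation}

\emph{Step 4: checking the conditions.} Condition (a$'$) follows from \eqref{eq:N1} and \eqref{eq:N2}. Since $d^{-|\iota|}|\iota|!\leq\iota!\leq|\iota|!$, we have $\norm p_\HH^2\approx\sum_jj!\,|p_{j,0}|^2$ on $\mathcal Q$.

For (b$'$), split $f$ into its Taylor polynomial of total degree $n$ and a remainder. The form $\mathcal N_1$ vanishes on the polynomial, and \eqref{eq:N2} bounds $\mathcal N_2$ there. The remainder is at most $\norm f_\HH/m$ pointwise, so (a$'$) controls it.

For (c$'$), let $p\in\mathcal Q$ be closest to $v$ on $Z$. By \eqref{eq:N1} and \eqref{eq:N2},
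$$R\norm{v-p}_Z^2+\sum_j\omega_j|p_{j,0}|^2\lesssim R\,\mathcal N(v).$$
Take $f=\sum_{j:\,j!\leq m}p_{j,0}$. Up to $e^{O(n)}$, the terms of the last sum with $j!\leq m$ bound $\norm f_\HH^2$. The other terms have $\omega_j=m\asymp R|Z|$, so they bound $R\norm{p-f}_Z^2$. This proves (c$'$).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Let $r_j(x)\in\{\pm1\}$ encode the $j$-th binary digit of $x$, and put
$$k(x,x')=\sum_{j\geq1}j^{-2}r_j(x)r_j(x').$$
The values $r_j(X_i)$ are independent uniform signs. Let $J=\lceil40s^2\log m\rceil$ and $\Xi=J^{-1}\sum_{j\leq J}r_jr_j^T$, which has unit diagonal. By Hoeffding's inequality, an off-diagonal entry exceeds $1/2s$ in modulus with probability at most $2m^{-5}$. A union bound and the Borel--Cantelli lemma show that, for all large $m$, this happens for no entry and no $s\leq m$. Hence $\Xi(u)\geq\norm u^2/2$ whenever $u$ has at most $s$ non-zero entries.

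Scale $M$ as in \eqref{eq:scale}. The matrix $\Xi$ has rank at most $J$ and satisfies $\Xi\preceq JA$, so $\tr(M\Xi)\leq J^2$. If $M=B^TB$ with $B$ $s$-sparse, summing over the rows of $B$ gives $\tr M\leq2J^2$.

If $M$ is itself $s$-sparse, let $\Delta$ be its diagonal. Gershgorin's theorem, applied to $\Delta^{-1/2}M\Delta^{-1/2}$, gives $M\preceq s\Delta$. The matrix $B=\Delta^{-1/2}M$ is then $s$-sparse, with $B^TB\preceq sM$ and $\norm B_F^2\geq\tr M$. Hence $\tr M\leq2\tr(B\Xi B^T)\leq2sJ^2$.

In either case,
$$2sJ^2\geq\tr M\geq\frac{\tr A^{-1}}{\kappa}\geq\frac{m^2}{\kappa\tr A}\geq\frac{cm}{\kappa},$$
which proves the theorem.
\end{proof}

\end{document}
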